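# Approximating Any Convex Body with a Two-Layer Network Requires Width $\exp(\Omega(\sqrt d))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the indicator of *every* convex body in $\mathbb R^d$ is hard to approximate with a 2-layer neural network. For each body there is a well-behaved, compactly supported distribution under which beating the constant prediction $1/2$ by any fixed margin requires width $\exp(\Omega(\sqrt d))$. The activations and weights are unrestricted, and the exponent is optimal up to a factor of $\log d$. Consequently, every polytope with polynomially many facets and every $L_p$ ball separates depth 2 from depth 3. We also confirm a conjecture of Safran and Shamir on $L_1$ radial functions, by showing that the required width is exponential in $\min\{d,1/\epsilon\}$.

## 1 Introduction

A network with one hidden layer can approximate any continuous function on a compact set, but it may have to be very wide. Since the work of Eldan and Shamir (2016), several functions on $\mathbb R^d$ have been found for which a second hidden layer reduces the width from exponential to polynomial in $d$.

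Safran and Shamir (2017) asked whether this also happens for natural functions. They proved that it does for indicators of ellipsoids. For functions of the $L_1$ norm they obtained a polynomial lower bound, and conjectured that a much stronger one holds. The two proofs are unrelated. One relies on rotational symmetry, and the other on the $2^d$ facets of the $L_1$ ball. This leaves open whether these shapes are special, or whether shallow networks are unable to delimit any bounded convex region efficiently.

We show that the latter is true. Our results are the following:

- For every convex body $K\subset\mathbb R^d$, there is a distribution under which approximating its indicator to constant accuracy with a 2-layer network requires width $\exp(\Omega(\sqrt d))$. No symmetry, curvature or facet structure is assumed. Since 3-layer networks of polynomial width approximate all $L_p$ balls and all polytopes with polynomially many facets, each of these bodies gives a depth separation.
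- The exponent $\sqrt d$ is the right one for such a statement: width $\exp(\mathcal O(\sqrt d\log d))$ suffices for the cube.
- For every norm on $\mathbb R^d$, approximating $x\mapsto[\|x\|-1]_+$ to squared error $c/d^4$, for a small constant $c$, requires width $\exp(\Omega(\sqrt d))$.
- For the $L_1$ norm, squared error $\epsilon^2$ requires width $\exp(\Omega(\min\{d,1/\epsilon\}))$, whereas the bound of Safran and Shamir is $\tilde\Omega(\min\{1/\epsilon,\exp(\Omega(d))\})$. For $\epsilon\ge 1/d$, our exponent is optimal up to a factor of $\log d$.

### Related Work

The closest work is Safran and Shamir (2017), which shows that ellipsoids require width $\exp(\Omega(d))$ at squared error $c/d^4$. Other results on Euclidean radial functions include Safran et al. (2019), Safran and Lee (2022) and Bortolotto et al. (2026). Separations for other specific targets were given by Daniely (2017), Venturi et al. (2022), Safran et al. (2025) and Zhu and Ren (2026), and Safran (2026) separates larger depths. These works prove exponential bounds for targets that have a symmetry or are constructed for the purpose. We know of no earlier superpolynomial lower bound that covers all convex bodies, or all polytopes.

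The targets of Venturi et al. (2022) include rapidly oscillating functions of $\|x\|_1$, under a heavy-tailed distribution. Our $L_1$ lower bound exploits the same spreading of frequencies across orthants. What is new there is the dependence on $\epsilon$ and the bounded domain. Our $L_1$ upper bound follows their construction and that of Safran et al. (2019).

The exponent $\sqrt d$ is familiar from the approximate degree of AND (Nisan and Szegedy, 1994) and the quantum communication complexity of disjointness (Razborov, 2003). These are discrete counterparts of the case of the cube. Passing to a central section that is close to a ball or a cube does not give our result, since the dimension guaranteed for such a section is only $\exp(\Theta(\sqrt{\log d}))$ (Alon and Milman, 1983). Lower bounds for general norms were studied in the different model of sketching by Andoni et al. (2015).

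Our proofs borrow several ideas. Polynomial projection on a ball preserves ridge functions, as observed in tomography (Logan and Shepp, 1975). Bounding a trace norm through the rank is standard in communication complexity (Lee and Shraibman, 2009), and Zhu and Ren (2026) also use a rank argument to handle unrestricted weights. Our commutator estimate is a relative of the bound on spectral sensitivity by approximate degree (Aaronson et al., 2021), and of bounds on entangling rates (Van Acoleyen et al., 2013). The way we apply it is modeled on the virial and positive commutator arguments of quantum mechanics (Mourre, 1981).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $|E|$ for the volume of $E$, $\mathbf 1_E$ for its indicator, and $[z]_+=\max\{0,z\}$. Logarithms are natural, and asymptotic notation hides universal constants. The Fourier transform is $\hat\psi(w)=\int\psi(x)e^{-2\pi i\langle w,x\rangle}dx$. Function norms refer to Lebesgue measure unless another measure is indicated.

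**Neural networks.** A *2-layer network of width* $N\ge1$ is a function
$$g(x)=\sum_{j=1}^N\sigma_j(\langle w_j,x\rangle),$$
where the $w_j$ are unit vectors and the $\sigma_j:\mathbb R\to\mathbb R$ are arbitrary locally bounded Borel functions. The summands are called *ridge functions*. This definition covers all standard activations, with weights and biases of any size. Our upper bounds use only the ReLU activation $[\cdot]_+$. A *3-layer network* has two hidden layers, and its width is the size of the larger one.

**Convex bodies.** A convex body is a compact convex set with nonempty interior. We call it *normalized* if $d^{-1}B\subseteq K\subseteq dB$. All unit $L_p$ balls are normalized. By John's theorem, every convex body has a normalized affine image. Since an affine map can be absorbed into the first layer, normalization only fixes a coordinate system.

**Approximation error.** The error of $g$ with respect to a target $f$ and a probability density $\mu$ is $\|f-g\|^2_{L_2(\mu)}$. We call $\mu$ *$T$-regular* if it is continuously differentiable, is supported in $TB$, and satisfies $\int\|\nabla\mu\|\le T$. Our main lower bound has $T=\mathrm{poly}(d)$. Thus the hardness does not come from heavy tails, or from mass concentrated extremely close to the boundary of $K$.

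## 3 Indicators of Convex Bodies

The constant $1/2$ approximates any $[0,1]$-valued function with error at most $1/4$. Our main result says that, for a convex body, doing noticeably better requires a very wide network. It applies to the indicator itself and also to continuous versions of it.

**Theorem 1 (Inapproximability with 2-layer networks).** *There are universal constants $c_1,c_2,c_3,c_4>0$ with the following property. Let $d>c_1$, let $K\subset\mathbb R^d$ be a normalized convex body, and let $f$ be a Borel function with*
$$\mathbf 1_K\le f\le \mathbf 1_{(1+c_2/d^2)K}.$$
*For every $\epsilon\in[1/d,1/4]$ there is a $d^{c_3}$-regular density $\mu$ such that every 2-layer network $g$ with*
$$\int(f(x)-g(x))^2\mu(x)\,dx\le\frac14-\epsilon$$
*has width at least $d^{-c_3}\exp(c_4\epsilon\sqrt d)$.*

The distribution depends on the target but not on the network. It is obtained by duality, and we do not have an explicit formula for it.

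The proof has two parts. The main part shows that a bounded function which sharply delimits a convex body has a large Fourier transform.

**Theorem 2.** *There is a universal constant $a\in(0,1)$ with the following property. Let $d\ge2$ and $\gamma>0$, and let $K\subset\mathbb R^d$ be a convex body with the origin in its interior. Suppose that $F:\mathbb R^d\to[-2,2]$ is continuous and compactly supported, and that*
$$F\ge\tfrac12+\gamma\ \text{ on }K,\qquad F\le\tfrac12-\gamma\ \text{ outside }(1+a/d^2)K.$$
*Then $\|\hat F\|_{L_1}\ge a\,d^{-2}\exp(a\gamma\sqrt d)$.*

The idea is as follows. From $F$ we build a function $A(w)$, which measures how hard it is to reach the frequency $w$ by adding up frequencies of $F$. The Fourier multiplier with symbol $A$ almost commutes with multiplication by $F$. Hence the block of this operator that maps functions inside $K$ to functions outside a slight dilate of $K$ has a small norm $S$, roughly $\log\|\hat F\|_{L_1}$.

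We then treat $A$ as the kinetic energy of a particle confined to $K$, apply a constant force, and consider a state of nearly minimal energy. In such a state the boundary must balance the force. The contribution of the boundary is a product of two of these blocks, so it is $\mathcal O(S^2)$. A volume estimate provides a force whose contribution is $\Omega(d)$. Therefore $S=\Omega(\sqrt d)$. The full proof is in Subsection 5.1.

The second part shows that a narrow network, after slight smoothing and localization, is close to a function with a small Fourier transform. For $L\ge1$, let
$$Q=[-L,L]^d,\qquad \Theta(x)=\prod_{i=1}^d\left[1-|x_i|/L\right]_+ .$$

**Lemma 1.** *Let $d$ exceed a universal constant, let $L\ge1$ and $0<\eta\le1$, and put $u=dL/\eta$. There are*

- *an even $C^1$ probability density $\kappa$, supported in $[-\eta,\eta]^d$, with $\int\|\nabla\kappa\|\le2u^3$, and*
- *a probability density $\omega$, supported in $3L\sqrt d\,B$,*

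*such that for every 2-layer network $g$ of width $N$ there is a real polynomial $h$ satisfying*
$$\sup_Q|h-g*\kappa|\le\eta\,\|g\|_{L_2(\omega*\kappa)},\qquad \|\widehat{\Theta h}\|_{L_1}\le u^2\sqrt N\,\|g\|_{L_2(\omega*\kappa)}.$$

These bounds involve only the norm of the whole network, so cancellations between large neurons are harmless. The lemma is proved in Subsection 5.2. We now combine the two parts.

*Proof of Theorem 1.* Set $c_2=a/4$, $\delta=c_2/d^2$ and $\gamma=\epsilon/4$. Apply Lemma 1 with $L=d^3$ and $\eta=\delta/d^2$, so that $u=\mathcal O(d^8)$. Let $f_0=\Theta\cdot(f*\kappa)$, a continuous function with values in $[0,1]$.

Since $K$ is normalized, $[-\eta,\eta]^d\subseteq\delta K$. By convexity, $f*\kappa$ equals $1$ on $(1-\delta)K$ and vanishes outside $(1+2\delta)K$. Also, $\Theta(x)\ge1-\|x\|_1/L\ge1-\gamma$ on $K$. Writing $K'=(1-\delta)K$ and using $(1+4\delta)(1-\delta)\ge1+2\delta$, we obtain
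$$f_0\ge1-\gamma\ \text{ on }K',\qquad f_0=0\ \text{ outside }(1+a/d^2)K'.$$

Let $M=ad^{-2}\exp(a\gamma\sqrt d)$. Let $\mathcal C$ be the convex set of real continuous functions $F$ that vanish outside $Q$ and satisfy $\|\hat F\|_{L_1}<M$. By Theorem 2 applied to $K'$, every $F\in\mathcal C$ has $\sup_Q|f_0-F|>\frac12-2\gamma$. The Hahn–Banach and Riesz representation theorems give a signed measure $\nu$ on $Q$, of total variation $1$, such that
$$\int(f_0-F)\,d\nu\ge\tfrac12-2\gamma\qquad\text{for all }F\in\mathcal C.\tag{1}$$
Define
$$\mu=\big((1-\gamma)|\nu|+\gamma\omega\big)*\kappa .$$
This $C^1$ density is supported in $4L\sqrt d\,B$ and satisfies $\int\|\nabla\mu\|\le2u^3$. It is therefore $\mathrm{poly}(d)$-regular.

Suppose that $g$ has width $N$ and error at most $\frac14-\epsilon$. Then $\|g\|_{L_2(\omega*\kappa)}\le1+1/(2\sqrt\gamma)\le d$. Let $h$ be given by Lemma 1. If $u^2d\sqrt N<M$, then $\Theta h\in\mathcal C$, and Eq. (1) yields
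$$\tfrac12-2\gamma\le\int|f*\kappa-h|\,d|\nu|\le\eta d+\|f-g\|_{L_2(|\nu|*\kappa)}.$$
Since $\eta d\le\gamma$, it follows that
$$\|f-g\|^2_{L_2(\mu)}\ge(1-\gamma)\left(\tfrac12-3\gamma\right)^2>\tfrac14-4\gamma=\tfrac14-\epsilon,$$
a contradiction. Hence $N\ge M^2/(u^4d^2)$, as required. ∎

With one more layer, many convex bodies become easy. The first hidden layer measures how much the defining constraints are violated, and the second applies a threshold.

**Theorem 3 (Approximability with 3-layer networks).** *Let $\mu$ be $T$-regular and let $\epsilon\in(0,1)$. A 3-layer ReLU network approximates $\mathbf 1_K$ with error at most $\epsilon$ using*

1. *width $n$, if $K$ is a polytope with $n$ facets and the origin in its interior;*
2. *width $\mathcal O(d^2(d+T^2)/\epsilon)$, if $K$ is the unit $L_p$ ball for some $1\le p<\infty$.*

The proof is in Subsection 5.3. For example, a simplex needs width $\exp(\Omega(\sqrt d))$ at depth 2, while width $d+1$ suffices at depth 3.

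### 3.1 The Cube

In view of the known bound for ellipsoids, one might expect Theorem 1 to hold with $d$ in place of $\sqrt d$. The cube shows that it does not.

**Theorem 4.** *Let $K=[-1,1]^d$, let $\mu$ be $T$-regular with $T\ge2$, and let $\epsilon\in(0,1/4)$. Some 2-layer ReLU network of width*
$$(dT/\epsilon)^{\mathcal O\left(\sqrt{d\log(1/\epsilon)}\right)}$$
*approximates $\mathbf 1_K$ with error at most $\epsilon$.*

The proof, in Subsection 5.4, uses the known polynomial approximation of AND. Together, Theorems 1 and 4 show that at constant accuracy, and in the worst case over $\mathrm{poly}(d)$-regular distributions, the easiest convex body has 2-layer width between $\exp(\Omega(\sqrt d))$ and $\exp(\mathcal O(\sqrt d\log d))$. We do not know whether the logarithm is needed.

## 4 Radial Functions; General Norms and the $L_1$ Norm

Theorem 1 also gives lower bounds for functions that are 1-Lipschitz with respect to an arbitrary norm.

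**Corollary 1.** *Let $d$ be sufficiently large, and let $\|\cdot\|_K$ be a norm whose unit ball $K$ is normalized. There is a $\mathrm{poly}(d)$-regular density under which a 2-layer network needs width $\exp(\Omega(\sqrt d))$ to approximate $\varphi(x)=[\|x\|_K-1]_+$ with error $c/d^4$, where $c>0$ is universal.*

*Proof.* Let $\delta=c_2/d^2$. The function
$$f(x)=1-\frac1\delta\Big(\varphi(x)-(1+\delta)\,\varphi\big(x/(1+\delta)\big)\Big)$$
satisfies the hypothesis of Theorem 1. Let $X$ have the resulting density $\mu$ for $\epsilon=1/8$, and let $\mu'$ be the equal mixture of the laws of $X$ and $X/(1+\delta)$. Suppose that $g$ has width $N$ and $\|g-\varphi\|_{L_2(\mu')}\le\delta/20$. Substituting $g$ for $\varphi$ above gives a network of width $2N+1$, whose $L_2(\mu)$ distance from $f$ is at most $3\sqrt2/20<\sqrt{1/8}$. Theorem 1 now applies. ∎

For the $L_1$ norm we can say more. Safran and Shamir (2017, Section 4) conjectured that their lower bound, which is at best linear in $1/\epsilon$, is far from optimal, and singled out the function $[\|x\|_1-1]_+$. The next theorem shows that the width needed for this function is exponential in $1/\epsilon$ throughout the range $\epsilon\ge1/d$.

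**Theorem 5.** *Let $d$ be sufficiently large and $\epsilon>0$ sufficiently small, with universal thresholds.*

1. *There is a probability density $\mu$ supported on $\{x:\|x\|_1\le2\}$ such that every 2-layer network $g$ with*
$$\int\big([\|x\|_1-1]_+-g(x)\big)^2\mu(x)\,dx\le\epsilon^2$$
*has width $\exp(\Omega(\min\{d,1/\epsilon\}))$.*
2. *For every 1-Lipschitz $f:\mathbb R\to\mathbb R$, some 2-layer ReLU network $g$ of width $(d/\epsilon)^{\mathcal O(1/\epsilon)}$ satisfies $|f(\|x\|_1)-g(x)|\le\epsilon$ whenever $\|x\|_1\le2$.*

In particular, polynomial width suffices at any fixed accuracy, whereas $\epsilon=1/d$ requires width $\exp(\Omega(d))$. The lower bound combines Lemma 1 with an explicit signed measure, which detects the corner of the target and has an exponentially small Fourier transform. The proof is in Subsection 5.5.

## 5 Proofs

### 5.1 Proof of Theorem 2

We work in the complex Hilbert space $L_2(\mathbb R^d)$, and view $L_2(E)$ as the subspace of functions vanishing outside $E$. A function of $x$ acts by multiplication. For a bounded real function $A$ of the frequency $w$, we write $\mathsf A$ for the bounded self-adjoint operator given by $\widehat{\mathsf A\psi}=A\hat\psi$.

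#### 5.1.1 Some Technical Tools

We need one fact from convex geometry. Let $Z^\circ=\{w:\langle w,x\rangle\le1\text{ for all }x\in Z\}$. The Bourgain–Milman inequality (1987) states that $|Z||Z^\circ|\ge(c/d)^d$ for every origin-symmetric convex body $Z$, where $c>0$ is universal. The Rogers–Shephard inequality (1957) gives $|K-K|\le4^d|K|$. Hence there is a universal $\beta>0$ such that
$$|K|\,|\Sigma|\ge\beta^d,\qquad\text{where }\Sigma=d\cdot(K-K)^\circ.\tag{2}$$

The other tool bounds the part of a Fourier multiplier that crosses between two level sets of $F$.

**Lemma 2.** *Let $F:\mathbb R^d\to[-2,2]$ be continuous and compactly supported, let $A$ be bounded, measurable and real, and let $M\ge e$. Suppose that*
$$\|\hat F\|_{L_1}\le M,\qquad |\hat F|*e^{-A}\le Me^{-A}.$$
*If $F\ge\frac12+\gamma$ on a measurable set $E$ and $F\le\frac12-\gamma$ on a measurable set $E'$, then*
$$\|\mathbf 1_{E'}\,\mathsf A\,\mathbf 1_E\|_{\rm op}\le\frac{2e\log M}{\gamma}.$$

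*Proof.* The operator-valued function $R(z)=e^{z\mathsf A}Fe^{-z\mathsf A}$ is entire. Its norm depends only on $\operatorname{Re}z$, and $\|R(0)\|_{\rm op}\le2$. On the Fourier side, $R(1/2)$ maps $\phi$ to $e^{A/2}\big(\hat F*(e^{-A/2}\phi)\big)$. By Cauchy–Schwarz,
$$e^{A}\,\big|\hat F*(e^{-A/2}\phi)\big|^2\le e^A\big(|\hat F|*e^{-A}\big)\big(|\hat F|*|\phi|^2\big)\le M\big(|\hat F|*|\phi|^2\big).$$
Integrating gives $\|R(1/2)\|_{\rm op}\le M$. The same bound holds for its adjoint $R(-1/2)$.

The three-lines theorem now gives $\|R(z)\|_{\rm op}\le2M^{2|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1/2$. This is at most $2e$ on the circle $|z|=1/(2\log M)$. By Cauchy's estimate,
$$\|\mathsf AF-F\mathsf A\|_{\rm op}=\|R'(0)\|_{\rm op}\le4e\log M.$$

View $X=\mathbf 1_{E'}\mathsf A\mathbf 1_E$ as an operator from $L_2(E)$ to $L_2(E')$. Then
$$\mathbf 1_{E'}(\mathsf AF-F\mathsf A)\mathbf 1_E=X(F+2)-(F+2)X.$$
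On $E$ we have $F+2\ge\frac52+\gamma$, so the first term has norm at least $(\frac52+\gamma)\|X\|_{\rm op}$. On $E'$ we have $0\le F+2\le\frac52-\gamma$, so the second has norm at most $(\frac52-\gamma)\|X\|_{\rm op}$. Thus $2\gamma\|X\|_{\rm op}\le4e\log M$. ∎

#### 5.1.2 The Multiplier

Fix the universal constants $t=2e^{15}/\beta$ and $b=\lceil(660\pi t)^2\rceil$, and let
$$J=bd^2,\qquad\delta=\frac1{2J}.$$
We will take $a\le1/(2b)$, so that $F\le\frac12-\gamma$ outside $(1+\delta)K$. We may assume that $s=\|\hat F\|_{L_1}$ is finite. Note that $s\ge F(0)\ge1/2$.

For $0\le j\le J$, define
$$K_j=(1+\delta)^jK,\qquad F_j(x)=F\big((1+\delta)^{-j}x\big).$$
Then $K=K_0\subset\dots\subset K_J\subset2K$ and $\|\hat F_j\|_{L_1}=s$. For $j<J$, the function $F_j$ is at least $\frac12+\gamma$ on $K_j$ and at most $\frac12-\gamma$ outside $K_{j+1}$.

Define three probability densities on frequency space:
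$$\rho=\frac1{Js}\sum_{j=0}^{J-1}|\hat F_j|,\qquad q=\frac{|\widehat{\mathbf 1_{K/2}}|^2}{|K/2|},\qquad p=\sum_{k=0}^\infty2^{-k-1}\rho^{*k}*q,$$
where $\rho^{*0}*q=q$. Since $q\le|K/2|$, we have
$$q/2\le p\le2^{-d}|K|,\qquad\rho*p\le2p.$$
Finally, let
$$A=-\log\left(\frac p{|K|}+e^{-15d}\right),\qquad\text{so that}\quad0\le A\le15d.$$

Put $M=2Js$, which is at least $e$. For every $j<J$,
$$|\hat F_j|*e^{-A}\le Js\,\big(\rho*e^{-A}\big)\le Me^{-A}.$$
The same inequality holds for every translate of $A$. Let $\mathsf A_y$ be the multiplier with symbol $A(\cdot+y)$. Lemma 2 gives
$$\big\|\mathbf 1_{\mathbb R^d\setminus K_{j+1}}\,\mathsf A_y\,\mathbf 1_{K_j}\big\|_{\rm op}\le S:=\frac{2e\log M}\gamma\qquad\text{for all }j<J,\ y\in\mathbb R^d.\tag{3}$$
It remains to prove that $S^2=\Omega(d)$. We first establish two properties of $A$.

**Lemma 3.** *There is a unit vector $\psi_0\in L_2(K)$ with $\langle\mathsf A\psi_0,\psi_0\rangle\le2d$.*

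*Proof.* The function $\chi=\mathbf 1_{K/2}*\mathbf 1_{K/2}$ is supported in $K$ by convexity, and its integral is $|K/2|^2$. By Plancherel and Cauchy–Schwarz,
$$\int q^2=\frac{\|\chi\|_{L_2}^2}{|K/2|^2}\ge\frac{|K/2|^2}{|K|}=4^{-d}|K|.$$
Let $\psi_0=\chi/\|\chi\|_{L_2}$, so that $|\hat\psi_0|^2=q^2/\int q^2$. Using $A\le\log(2|K|/q)$ and Jensen's inequality,
$$\int A|\hat\psi_0|^2\le\log\frac{2|K|\int q}{\int q^2}\le\log(2\cdot4^d)\le2d.\qquad∎$$

**Lemma 4.** *There is $\xi\in\Sigma$ such that every unit vector $\psi\in L_2(2K)$ satisfies*
$$\langle\mathsf A\psi,\psi\rangle+\langle\mathsf A_{t\xi}\psi,\psi\rangle\ge14d.$$

*Proof.* The function $r(y)=\int p(w)p(w+y)\,dw$ is nonnegative and has integral $1$. Averaging over $t\Sigma$ and using Eq. (2), we find $\xi\in\Sigma$ with
$$r(t\xi)\le\frac1{|t\Sigma|}\le\frac{|K|}{(t\beta)^d}=2^{-d}e^{-15d}|K|.$$
A unit vector $\psi\in L_2(2K)$ satisfies $|\hat\psi|^2\le\|\psi\|_{L_1}^2\le2^d|K|$. Expanding the definition of $e^{-A}$ and using $p/|K|\le1$, we get
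$$\int e^{-A(w)-A(w+t\xi)}|\hat\psi(w)|^2dw\le\frac{2^d\,r(t\xi)}{|K|}+3e^{-15d}\le4e^{-15d}.$$
By Jensen's inequality, the sum in the statement is at least $15d-\log4\ge14d$. ∎

#### 5.1.3 A State of Nearly Minimal Energy

Let $\xi$ be as in Lemma 4, and put $V(x)=\langle\xi,x\rangle$. Since $\pm K\subseteq K-K$, we have $|V|\le d$ on $K$ and $|V|\le2d$ on $2K$. Define
$$\lambda_j=\inf\big\{\langle(\mathsf A+V)\psi,\psi\rangle:\ \psi\in L_2(K_j),\ \|\psi\|_{L_2}=1\big\}.$$
By Lemma 3 and the nonnegativity of $A$,
$$3d\ge\lambda_0\ge\lambda_1\ge\dots\ge\lambda_J\ge-2d.$$
Hence some $j<J$ has $\lambda_j-\lambda_{j+1}\le5d/J$. Fix this $j$, write $\lambda=\lambda_{j+1}$, and choose a unit vector $\psi\in L_2(K_j)$ with
$$\langle(\mathsf A+V)\psi,\psi\rangle\le\lambda_j+d/J\le\lambda+6d/J.\tag{4}$$

The operator $H=\mathbf 1_{K_{j+1}}(\mathsf A+V-\lambda)$ on $L_2(K_{j+1})$ is self-adjoint and positive semidefinite, with norm at most $19d$. Therefore $\|H\psi\|_{L_2}^2\le19d\,\langle H\psi,\psi\rangle\le114d^2/J$, and so
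$$\|H\psi\|_{L_2}\le11/\sqrt b.\tag{5}$$

Now consider the function
$$\Phi(\tau)=\langle\mathsf A_{\tau\xi}\psi,\psi\rangle.$$
The left side of Eq. (4) is at most $4d$, so $\Phi(0)\le6d$. Lemma 4 then gives
$$\Phi(t)-\Phi(0)\ge2d.\tag{6}$$

On the other hand, $\Phi$ cannot change quickly. We have $\mathsf A_{\tau\xi}=e^{-2\pi i\tau V}\mathsf Ae^{2\pi i\tau V}$. Since $\psi$ has compact support, $\tau\mapsto e^{2\pi i\tau V}\psi$ is continuously differentiable in $L_2$. It follows that $\Phi$ is $C^1$, with
$$|\Phi'(\tau)|=4\pi\,\big|\operatorname{Im}\langle\mathsf A_{\tau\xi}\psi,V\psi\rangle\big|.$$
By Plancherel, $\langle\mathsf A_{\tau\xi}\psi,(\mathsf A-\lambda)\psi\rangle$ is real. Adding it does not change the imaginary part, so
$$|\Phi'(\tau)|\le4\pi\,\big|\langle\mathsf A_{\tau\xi}\psi,(\mathsf A+V-\lambda)\psi\rangle\big|.$$
We split this inner product into two regions.

- On $K_{j+1}$, the second factor equals $H\psi$. By Eq. (5) and $\|\mathsf A_{\tau\xi}\|_{\rm op}\le15d$, this region contributes at most $165d/\sqrt b$.
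- Outside $K_{j+1}$, the function $\psi$ vanishes, so the second factor equals $\mathsf A\psi$. Eq. (3) applies to both factors, and this region contributes at most $S^2$.

Integrating over $\tau\in[0,t]$, and using Eq. (6) and the choice of $b$,
$$2d\le4\pi t\left(\frac{165d}{\sqrt b}+S^2\right)\le d+4\pi tS^2.$$
Thus $S\ge\sqrt{d/(4\pi t)}$. By the definitions of $S$ and $M$,
$$\|\hat F\|_{L_1}\ge\frac1{2bd^2}\exp\left(\frac{\gamma\sqrt d}{4e\sqrt{\pi t}}\right).$$
This proves the theorem for a sufficiently small universal $a$. ∎

### 5.2 Proof of Lemma 1

**The densities.** Let $k=\lceil u^2\rceil$, and let $\kappa$ be the density of a sum of $k$ independent uniform vectors in $[-\eta/k,\eta/k]^d$. It is even, $C^1$ and supported in $[-\eta,\eta]^d$. Put $v=k/\eta$. The uniform density on $[-\eta/k,\eta/k]$ has total variation $v$, and convolution with a probability measure does not increase total variation. Hence $\int\|\nabla\kappa\|\le dv\le2u^3$.

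Let $\Omega=2L\sqrt d\,B$ and $\Omega'=3L\sqrt d\,B$. Let $\omega$ be the average of the probability densities $\Theta/L^d$ and $\mathbf 1_{\Omega'}/|\Omega'|$, and write $G=\|g\|_{L_2(\omega*\kappa)}$. We have
$$\|g\|_{L_2(\Omega)}^2\le2|\Omega'|\,G^2,\qquad\|g*\kappa\|_{L_2(\Theta/L^d)}^2\le2G^2.\tag{7}$$
The first bound holds because $\omega*\kappa\ge1/(2|\Omega'|)$ on $\Omega$. The second follows from Jensen's inequality.

**The polynomial.** Let $\ell=\lceil140ku\rceil\le300u^3$, and let $P$ be the orthogonal projection in $L_2(\Omega)$ onto polynomials of degree less than $\ell$. Set $h=(Pg)*\kappa$.

We claim that $P$ maps a ridge function $\sigma(\langle w,x\rangle)$ to a polynomial in $\langle w,x\rangle$. Let $X$ be uniform on $\Omega$, and let $R$ be the radius of $\Omega$. Given $\langle w,X\rangle=s$, the vector $X$ is distributed as $sw+\sqrt{R^2-s^2}\,Y$, where $Y$ is uniform on the unit ball of $w^\perp$. The odd moments of $Y$ vanish. Hence the conditional expectation of a polynomial in $X$ of degree less than $\ell$ is a polynomial in $s$ of degree less than $\ell$. Let $\tilde\sigma$ be the best approximation of $\sigma$ by such a polynomial, in $L_2$ of the law of $\langle w,X\rangle$. Then $(\sigma-\tilde\sigma)(\langle w,x\rangle)$ is orthogonal to the range of $P$, which proves the claim.

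Convolution also preserves the direction of a ridge polynomial and does not raise its degree. Thus $h$ is a sum of $N$ ridge polynomials of degree less than $\ell$.

**The uniform bound.** We have $|\hat\kappa(w)|\le\prod_i\min\{1,v/|w_i|\}^k$. Consequently $\|\hat\kappa\|_{L_1}\le(4v)^d$, and the integral of $|\hat\kappa|$ outside $[-2v,2v]^d$ is at most $d\,2^{-k}(4v)^d$.

For $w\in[-2v,2v]^d$ and $x\in\Omega$, we have $|2\pi\langle w,x\rangle|\le8\pi ku$. The Taylor polynomial of $e^{-2\pi i\langle w,x\rangle}$ of degree $\ell-1$ therefore has error at most $(8\pi eku/\ell)^\ell\le2^{-k}$. By Fourier inversion, for every $z$ the function $x\mapsto\kappa(z-x)$ is within
$$\Delta=(d+1)2^{-k}(4v)^d$$
of a polynomial of degree less than $\ell$, uniformly on $\Omega$.

If $z\in Q$, then $\kappa(z-\cdot)$ is supported in $\Omega$. Since $g-Pg$ is orthogonal to the approximating polynomial, Cauchy–Schwarz and Eq. (7) give
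$$|(g*\kappa-h)(z)|\le\Delta\,|\Omega|^{1/2}\|g\|_{L_2(\Omega)}\le2\Delta\,(6L\sqrt d)^d\,G\le2(d+1)(48u^3)^d\,2^{-u^2}G.$$
As $u\ge d$ and $d$ is large, the right side is at most $G/u\le\eta G$. This is the first assertion. Together with Eq. (7), it also gives $\|h\|_{L_2(\Theta/L^d)}\le3G$.

**The Fourier bound.** A ridge polynomial of degree less than $\ell$, evaluated at $x-y$, is a sum of $\ell$ products of a polynomial in $x$ and a polynomial in $y$. Hence the kernel $h(x-y)$ has rank at most $N\ell$. Let $I=[-L/2,L/2]^d$, and take a singular value decomposition
$$h(x-y)=\sum_{i}s_i\,\alpha_i(x)\beta_i(y),\qquad x,y\in I.$$
Here there are at most $N\ell$ terms, $s_i\ge0$, and $(\alpha_i)$ and $(\beta_i)$ are families of real polynomials, each orthonormal under the uniform distribution on $I$. The difference of two independent uniform points of $I$ has density $\Theta/L^d$. Thus $\sum s_i^2\le9G^2$, and so $\sum s_i\le3\sqrt{N\ell}\,G$.

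Extend $\alpha_i$ and $\beta_i$ by zero outside $I$. For every $z\in\mathbb R^d$,
$$\Theta(z)h(z)=L^{-d}\int\mathbf 1_I(y+z)\mathbf 1_I(y)\,h(z)\,dy=\sum_is_i\,L^{-d}\int\alpha_i(y+z)\beta_i(y)\,dy.$$
The $i$th term has Fourier transform $s_iL^{-d}\hat\alpha_i\overline{\hat\beta_i}$, whose $L_1$ norm is at most $s_i$ by Cauchy–Schwarz and Plancherel. Therefore $\|\widehat{\Theta h}\|_{L_1}\le3\sqrt{N\ell}\,G\le u^2\sqrt N\,G$ for large $d$. ∎

### 5.3 Proof of Theorem 3

Write $\mu(E)=\int_E\mu$. For $r\ge1$, a change of variables gives
$$\frac{\partial}{\partial r}\,\mu(rK)=\frac1r\int_{rK}\big(d\cdot\mu(x)+\langle x,\nabla\mu(x)\rangle\big)\,dx\le d+T^2.$$
Hence, for every $\delta>0$,
$$\mu\big((1+\delta)K\setminus K\big)\le(d+T^2)\,\delta.\tag{8}$$

Let $\delta=\epsilon/(2(d+T^2))$. It suffices to find a function $v$, equal to a 2-layer ReLU network plus a constant, with $v\le0$ on $K$ and $v\ge\delta$ outside $(1+2\delta)K$. Indeed, the 3-layer network $[1-v/\delta]_+-[-v/\delta]_+$ then takes values in $[0,1]$, and by Eq. (8) it equals $\mathbf 1_K$ outside a set of probability at most $\epsilon$.

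For a polytope $\{x:\langle a_j,x\rangle\le1,\ j\le n\}$, take $v(x)=\sum_j[\langle a_j,x\rangle-1]_+$.

For the $L_p$ ball, take a uniform grid on $[-2,2]$ that contains $0$ and has spacing at most $\delta/d$, with $\mathcal O(d/\delta)$ points. Let $r$ be the maximum of zero and the tangent lines to $|s|^p$ at the nonzero grid points. Then $r$ has $\mathcal O(d/\delta)$ linear pieces, and
$$\big[\min\{|s|,2\}-\delta/d\big]_+^p\le r(s)\le|s|^p.$$
By the triangle inequality, $(\sum_ir(x_i))^{1/p}\ge\min\{\|x\|_p,2\}-\delta$. So $v(x)=\sum_ir(x_i)-1$ has the required properties and uses $\mathcal O(d^2/\delta)$ neurons. ∎

### 5.4 Proof of Theorem 4

We use the following standard conversion here and in the next subsection.

**Lemma 5.** *Let $h(x)=\sum_{j=1}^mc_je^{2\pi i\langle w_j,x\rangle}$ be real-valued, with distinct frequencies of norm at most $\Lambda$ and with $\sup|h|\le H$. Then a 2-layer ReLU network of width $\mathcal O(m+m^2H\Lambda R/\beta)$ approximates $h$ to within $\beta$ on $RB$.*

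*Proof.* Each $c_j$ is a mean value of $h(x)e^{-2\pi i\langle w_j,x\rangle}$, so $|c_j|\le H$. The real part of each term is thus a $2\pi H\Lambda$-Lipschitz ridge function. Approximate each of them to within $\beta/m$ by piecewise linear interpolation on $[-R,R]$. ∎

Let $\beta=\epsilon/3$ and $\delta=\epsilon/(10(d+T^2))$. By Buhrman et al. (1999), there is a multilinear polynomial $P$ of degree $k=\mathcal O(\sqrt{d\log(1/\beta)})$ such that $|P(z)-\prod_iz_i|\le\beta$ on $\{0,1\}^d$. By multilinearity, the same bound holds on $[0,1]^d$.

Consider the trapezoid on $[-T,T]$ that equals $1$ for $|s|\le1$ and $0$ for $|s|\ge1+\delta$. A Fejér mean of its $2T$-periodic extension gives a trigonometric polynomial $r$, with values in $[0,1]$ and degree $n=\mathrm{poly}(dT/\epsilon)$, that is within $\beta/d$ of it. Let
$$h(x)=P\big(r(x_1),\dots,r(x_d)\big).$$
Then $-\beta\le h\le1+\beta$ everywhere. On $TB$, we have $|h-\mathbf 1_K|\le2\beta$ except on the shell $(1+\delta)K\setminus K$.

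Each frequency of $h$ has at most $k$ nonzero coordinates. So there are at most $(2nd+1)^k$ frequencies, each of norm at most $nd$. Lemma 5 gives a ReLU network $g$ of width $(dT/\epsilon)^{\mathcal O(k)}$ that is within $\beta$ of $h$ on $TB$. By Eq. (8), its error is at most $(3\beta)^2+4\cdot\epsilon/10\le\epsilon$. ∎

### 5.5 Proof of Theorem 5

#### 5.5.1 The Lower Bound

We first work in an auxiliary dimension $n$, with the target $f_n(z)=[\|z\|_1-n/2]_+$.

**Lemma 6.** *There is a universal $c\in(0,1]$ such that, for all large $n$, some probability density $\mu_n$ on $\{z\in\mathbb R^n:\|z\|_1\le28n\}$ has the following property. Every 2-layer network $g$ with $\|f_n-g\|_{L_2(\mu_n)}\le c/2$ has width at least $(3/2)^n$.*

*Proof.* Fix a nonzero real Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform is even, nonnegative and supported in $\{2\le|\zeta|\le3\}$. Let $\Psi$ be the Schwartz function with $\hat\Psi(\zeta)=-\hat\phi(\zeta)/(2\pi\zeta)^2$. Then $\Psi''=\phi$, and
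$$\int_0^\infty s\,\phi(s)\,ds=\Psi(0)=\int\hat\Psi\ne0.$$
Let $Z$ be uniform on $[-1,1]^n$, and put $U=\|Z\|_1-n/2$. Define a signed measure $\nu$ of total variation $1$ by
$$\int v\,d\nu=\frac{\mathbb E[v(Z)\phi(U)]}{\mathbb E|\phi(U)|}.$$

The variable $U$ is a centered sum of $n$ independent uniform variables. By the local central limit theorem, its density multiplied by $\sqrt n$ is uniformly bounded and converges pointwise to $\sqrt{6/\pi}$. Dominated convergence shows that $\sqrt n\,\mathbb E|\phi(U)|$ has a positive limit, and that $\int f_n\,d\nu\to\Psi(0)/\|\phi\|_{L_1}$. Thus there is a universal $c\in(0,1]$ such that, for large $n$,
$$\Big|\int f_n\,d\nu\Big|\ge c.\tag{9}$$

Apply Lemma 1 in dimension $n$, with $L=9$ and $\eta=n^{-2}$. If $|\zeta|\ge2$ and $w\in\mathbb R$, then at least one of $|\zeta+w|$ and $|\zeta-w|$ is at least $2$. Also, $(1-s/9)^{-1}$ is within $1/8$ of $1$ on $[0,1]$. Hence
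$$\left|\int_0^1\frac{e^{2\pi i\zeta s}\cos(2\pi ws)}{1-s/9}\,ds\right|\le\frac12\left(1+\frac1{2\pi}\right)+\frac18<\frac34.$$
By independence of the coordinates of $Z$,
$$\left|\mathbb E\left[\frac{e^{2\pi i\zeta U}\,e^{2\pi i\langle w,Z\rangle}}{\Theta(Z)}\right]\right|\le(3/4)^n\qquad\text{for all }|\zeta|\ge2,\ w\in\mathbb R^n.$$
Let $h$ be a polynomial. Writing $h=(\Theta h)/\Theta$ on $[-1,1]^n$ and applying Fourier inversion to $\Theta h$ and to $\phi$, we obtain
$$\Big|\int h\,d\nu\Big|\le\mathcal O(\sqrt n)\,(3/4)^n\,\|\widehat{\Theta h}\|_{L_1}.\tag{10}$$

Set $\mu_n=\frac12(|\nu|+\omega)*\kappa$, which is supported in $\{\|z\|_1\le28n\}$. Suppose that $g$ has width $N$ and $\|f_n-g\|_{L_2(\mu_n)}\le c/2$. Then $\|g\|_{L_2(\omega*\kappa)}\le30n$. Let $h$ be given by Lemma 1, and decompose
$$f_n=(f_n-f_n*\kappa)+(f_n-g)*\kappa+(g*\kappa-h)+h.$$
Integrating the four terms against $\nu$, and using Eqs. (9) and (10), gives
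$$c\le n\eta+\frac c{\sqrt2}+30n\eta+\mathrm{poly}(n)\,(3/4)^n\sqrt N.$$
For large $n$, this implies $N\ge(16/9)^n/\mathrm{poly}(n)\ge(3/2)^n$. ∎

Now take $n=\min\{d-1,\lfloor c/(120\epsilon)\rfloor\}$ and $\theta=1/(30n)$, so that $\epsilon\le c\theta/4$. Let $\mu$ be the density of $x=(\theta z,y)$, where $z\sim\mu_n$, and $y$ is independent of $z$ and uniform on
$$\big\{y\in\mathbb R^{d-n}:\ \big|\|y\|_1-\tfrac{59}{60}\big|\le c\theta/4\big\}.$$
Then $\|x\|_1\le2$. Since $\theta n/2=1/60$, the target $[\|x\|_1-1]_+$ is within $c\theta/4$ of $\theta f_n(z)$.

If $g$ has error at most $\epsilon^2$ under $\mu$, then its conditional error is at most $\epsilon^2$ for some fixed $y$. The function $z\mapsto g(\theta z,y)/\theta$ is a 2-layer network of the same width. Its $L_2(\mu_n)$ distance from $f_n$ is at most $\epsilon/\theta+c/4\le c/2$. By Lemma 6, the width is at least $(3/2)^n=\exp(\Omega(\min\{d,1/\epsilon\}))$.

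#### 5.5.2 The Upper Bound

We may assume that $f(0)=0$, since a constant costs one neuron. By Jackson's theorem, some polynomial $P$ of degree $k=\mathcal O(1/\epsilon)$ is within $\epsilon/3$ of $f$ on $[-3,3]$. A Fejér mean gives a trigonometric polynomial $r$ of period $4$ and degree $n=\mathrm{poly}(d/\epsilon)$, with values in $[0,2]$, that is within $\epsilon/(3d)$ of $|s|$ on $[-2,2]$. Then
$$h(x)=P\Big(\sum_{i=1}^dr(x_i)\Big)$$
is within $2\epsilon/3$ of $f(\|x\|_1)$ whenever $\|x\|_1\le2$.

The function $h$ has at most $(2nd+1)^k$ frequencies, each of norm at most $nk$. Since $|P|\le4$ on $[-3,3]$, Chebyshev's growth bound gives $\sup|h|\le\sup_{[0,2d]}|P|\le4(2d)^k$. Lemma 5, with $R=2$ and $\beta=\epsilon/3$, now gives the required network of width $(d/\epsilon)^{\mathcal O(1/\epsilon)}$. ∎
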